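\documentclass[12pt,fleqn,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\I}{\mathcal I}
\newcommand{\A}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The Chooser Strategy in Mean Reversion Trading:\\
A Corrected Theorem with an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kitapbayev and Leung consider a trader who may open a long or a short position
in a mean-reverting diffusion with affine drift before one deadline, and must
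close it within a second. Their main theorem characterizes the two optimal
entry boundaries as the unique solution of a system of Volterra equations and
gives an integral formula for the value. We prove a corrected form of this
theorem under their assumptions, including continuity of the boundaries and
uniqueness. The proof compares stopping times over short time intervals. It
uses no partial differential equation, smooth fit or local time. The
correction is necessary: the published formula for the generator of the entry
payoff omits a term, and the published terminal values of the boundaries fail
already in the Ornstein--Uhlenbeck model. If a boundary passes a finite end of
the state space, its equation is read as an inequality at that end.
\end{abstract}

{\small
\noindent JEL Classification: C41, G11, G12

\noindent MSC2020: Primary 60G40, 91G20. Secondary 60J60, 45G10.

\noindent Keywords: optimal stopping, mean reversion, Volterra equation,
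early exercise premium, path switching}

\section{Introduction}

A trader who expects a spread to return to its mean has to decide when to open
a position, on which side, and when to close it. \citet{KL} model these
decisions with a fixed fee per trade, an entry deadline $T$, and an exit window
of length $T'$ that starts at entry. Their main result, Theorem 5.1, concerns
the \emph{chooser strategy}, in which the side is selected at entry. The trader
should wait until the price reaches one of two continuous monotone curves.
These curves are the unique solution of two coupled integral equations, and
they determine the value through an early exercise premium formula.

Their proof, the only one known to us, passes through parabolic free-boundary
problems for the two exit values and the entry value. It needs smooth fit along
four curves, the It\^o--Tanaka formula for the payoff, and the change-of-variable
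formula with local time on curves of \citet{Pa}. The required regularity and
the continuity of the entry boundaries are stated without proof, and no
argument is given for uniqueness.

In this paper we give a complete proof that needs none of these tools. It rests
on one estimate: forbidding the trader to act during the next $\eps$ units of
time costs $O(\eps)$, and costs only $o(\eps)$ if she would have waited anyway.
This estimate identifies the generator of the entry payoff and excludes jumps
of the boundaries. Summed over time, it gives the premium formula. From optimal
stopping theory we take only the supermartingale property of the value and the
optimality of the first contact time. In particular, we need neither integral
equations nor any regularity for the exit boundaries.

The theorem cannot be proved exactly as printed. The exit window does not
shrink while the trader waits to enter, so the generator of the entry payoff
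contains the derivative of the exit value with respect to $T'$. This term is
missing in \citet{KL}, and it moves the terminal values of the boundaries.
Remark \ref{counter} gives a counterexample to the printed values.
Theorem \ref{main} retains the hypotheses and all the conclusions, with the
correct generator and terminal values. It also specifies how the equations are
read if a boundary leaves the state space. As the true generator is not
piecewise affine, its sign pattern needs a proof, which is
Proposition \ref{sign}. Section 2 contains the model and two lemmas, Sections 3
and 4 treat the payoffs of the long and the short trade, and Section 5 proves
the theorem.

Several ingredients have precedents. \citet{Kim} obtained the premium formula
for American options as a limit of discrete exercise. The inequality in
Lemma \ref{delay} is a form of one used by \citet[proof of Theorem 3.3]{JN} to
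bound the compensator of a Snell envelope. We keep track of the event on which
the delay matters, and this replaces both smooth fit and the PDE argument for
boundary continuity \citep{DA15}. Lemma \ref{sum} is Dynkin's formula, proved by
the approximate Laplacians of \citet{Meyer}. For time derivatives of value
functions obtained by comparing stopping times, see \citet{DS} and
\citet{DA22}. Proposition \ref{sign} uses the path switching of \citet{KM}. Our
uniqueness proof shortens that of \citet{Pb}, in the martingale form used by
\citet{DP}. More recently, \citet{AnoA} derives a premium formula for multiple
Black--Scholes puts without local time-space calculus, while \citet{AnoB} treats
multiple stopping of diffusions through smooth fit, under single-crossing and
regularity hypotheses.

\section{Problem overview}

The state space $\I$ is an interval with endpoints
$-\infty\le a<\wt a\le\infty$. It may or may not contain its finite endpoints.
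The price follows
\begin{equation}\label{sde}
dX_u=\mu(\theta-X_u)\,du+\sigma(X_u)\,dB_u,\qquad X_0=x\in\I,
\end{equation}
with $\mu>0$ and $\theta\in\I$, in the augmented filtration of the Brownian
motion $B$. As in \citet{KL}, $\sigma$ has linear growth and is locally Lipschitz
on $(a,\wt a)$, equation \eqref{sde} has a pathwise unique strong solution $X^x$
in $\I$, and $X^x_u$ has a density for $u>0$. This covers the
Ornstein--Uhlenbeck (OU), Cox--Ingersoll--Ross, Jacobi and inhomogeneous
geometric Brownian models. The interest rate is $r\ge0$, the fee is $c>0$, and
$T,T'>0$. We put
\[
k=\mu+r,\qquad x_*=(\mu\theta-rc)/k\ \le\ x^*=(\mu\theta+rc)/k .
\]
Monotonicity is meant in the weak sense, $C$ denotes varying constants,
$0<\eps\le1$, and $\rho_y$ is the hitting time of the level $y$. Stopping times
measure elapsed time.

We use the following textbook facts.
\begin{itemize}
\item[(X1)] $X$ is strong Markov, $X^x\le X^y$ for $x\le y$, and
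$e^{\mu u}(X_u-\theta)$ is a martingale. Hence
$\EE[e^{\mu\tau}|X^y_\tau-X^x_\tau|]=|y-x|$ for bounded stopping times $\tau$.
\item[(X2)] $\EE_x\sup_{u\le s}|X_u|\le C_s(1+|x|)$ and
$\EE_x|X_\eps-x|^4=O(\eps^2)$.
\item[(X3)] If $\sigma$ has no zero on $[x,y]\subset(a,\wt a)$, then
$\PP_x(\rho_y<\delta)>0$ for all $\delta>0$. (Near $[x,y]$ and in natural scale,
$X$ is a Brownian motion run by a clock whose speed is bounded away from zero.)
\end{itemize}
Since $X_u$ has a density, $\sigma$ does not vanish identically on any open
interval.

For Lipschitz $f$ write
\[
S_uf(x)=\EE_x[e^{-ru}f(X_u)],\qquad
\A f(x)=\lim_{\eps\downarrow0}\frac{S_\eps f(x)-f(x)}{\eps}
\]
when the limit exists. By Taylor's formula,
$\A f=\frac12\sigma^2f''+\mu(\theta-x)f'-rf$ at interior points where $f$ is twice
differentiable. If two $L$-Lipschitz functions $f,g$ agree within distance
$\delta$ of $x$, then $|f(y)-g(y)|\le2L\delta^{-3}|y-x|^4$, so
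\begin{equation}\label{local}
S_\eps f(x)-S_\eps g(x)=O(\eps^2),
\end{equation}
with a constant depending only on $L$, $\delta$ and $x$.

Both the exit and the entry problem have the form
\begin{equation}\label{osp}
v_s(x)=\sup_{\tau\le s}\EE_x[e^{-r\tau}g(X_\tau)]
\end{equation}
with $g$ Lipschitz. The value increases with $s$, is continuous in $s$ by
dominated convergence, and inherits the Lipschitz constant of $g$ by (X1). By
the basic theorem of optimal stopping \citep[Section 2]{PS},
$e^{-ru}v_{s-u}(X_u)$ is a supermartingale, and the \emph{first contact time}
$\inf\{u:v_{s-u}(X_u)=g(X_u)\}$ is optimal. Optional sampling then shows that
every optimal $\tau$ satisfies
\begin{equation}\label{opt}
v_{s-\tau}(X_\tau)=g(X_\tau),\qquad
v_s(x)=\EE_x[e^{-r\rho}v_{s-\rho}(X_\rho)]\quad\text{for stopping times }\rho\le\tau .
\end{equation}

We say that $F$ \emph{has drift} $f$ if
\[
e^{-rs}F(t+s,X_s)-\int_0^se^{-ru}f(t+u,X_u)\,du
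\]
is a martingale in $s$ for every starting point $(t,x)$. If it is a
submartingale, $F$ \emph{has drift at least} $f$. The functions may be
independent of time, and $f$ is always Borel with $|f|\le C(1+|x|)$.

\begin{lemma}[Cost of a delay]\label{delay}
Suppose that $g$ has drift at least $f$. If $\tau$ is optimal for
$v_{s+\eps}(x)$, then
\[
0\le v_{s+\eps}(x)-S_\eps v_s(x)\le
C\eps\,\EE_x\Big[\big(1+\sup_{u\le1}|X_u|\big)1_{\{\tau<\eps\}}\Big].
\]
Thus the difference is at most $C\eps(1+|x|)$, and for fixed $x$ it is $o(\eps)$
whenever $\PP_x(\tau<\eps)\to0$. Here $s$ and $\tau$ may vary with $\eps$.
\end{lemma}

\begin{proof}
Sample the supermartingale at $0\le\eps\le\tau\vee\eps$, and then the
submartingale at $\tau\le\tau\vee\eps$:
\[
v_{s+\eps}(x)\ge S_\eps v_s(x)\ge\EE_x[e^{-r(\tau\vee\eps)}g(X_{\tau\vee\eps})]
\ge v_{s+\eps}(x)+\EE_x\int_\tau^{\tau\vee\eps}e^{-ru}f(X_u)\,du .
\]
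The last integral vanishes unless $\tau<\eps$, and $f$ has linear growth.
\end{proof}

\begin{lemma}[Summing the increments]\label{sum}
Let $F$ be continuous and $f$ Borel on $[0,T]\times\I$, with
$|F|+|f|\le C(1+|x|)$. Suppose that, for each $t<T$ and almost every $x$,
\[
\Delta_\eps F(t,x):=\frac{S_\eps F(t+\eps,\cdot)(x)-F(t,x)}{\eps}
\longrightarrow f(t,x).
\]
If $\Delta_\eps F\ge-C(1+|x|)$, then $F$ has drift at least $f$. If
$|\Delta_\eps F|\le C(1+|x|)$, then $F$ has drift $f$. The same holds on any
other finite time interval.
\end{lemma}

\begin{proof}
The function $\phi(u)=\EE_x[e^{-ru}F(t+u,X_u)]$ is continuous. By the Markov
property,
\[
\EE_x\int_0^{s-\eps}e^{-ru}\Delta_\eps F(t+u,X_u)\,du
=\frac1\eps\int_{s-\eps}^s\phi-\frac1\eps\int_0^\eps\phi
\longrightarrow\phi(s)-\phi(0).
\]
Since $X_u$ has a density, Fatou's lemma gives
$\phi(s)-\phi(0)\ge\EE_x\int_0^se^{-ru}f(t+u,X_u)\,du$. With the Markov property,
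this is the first claim. Applying it also to $-F$ gives the second.
\end{proof}

\section{Long-short strategy}

\subsection{Optimal exit problem}

In this section $v_s$ is the value \eqref{osp} for $g(x)=x-c$. An open long
position is worth $V^{1,L}=v_{T'}$. By It\^o's formula $g$ has drift
$h(x)=k(x^*-x)$, so
\begin{equation}\label{w}
w_s(x):=v_s(x)-(x-c)=\sup_{\tau\le s}\EE_x\int_0^\tau e^{-ru}h(X_u)\,du .
\end{equation}
This function is nonnegative, increasing in $s$ and, by (X1), decreasing in
$x$. The optimal exit time $\zeta_s$ for the window $s$ is the first time at
which $(u,X_u)$ lies in the \emph{exit region} $\{(u,z):w_{s-u}(z)=0\}$.

We need only two properties of this region. First, if it contains $(u,z)$, then
it contains every $(u',z')\in[u,s]\times\I$ with $z'\ge z$. Second, its points
with $u<s$ have $z\ge x^*$, because below $x^*$ we have $h>0$ and it pays to wait.

The times $\zeta_s$ increase with $s$. Put $\zeta=\lim_{s\downarrow T'}\zeta_s$. By
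dominated convergence in \eqref{w}, this stopping time is optimal for the
window $T'$. Also $X_\zeta\ge x^*$ on $\{\zeta<T'\}$.

\begin{prop}\label{deriv}
For every $x\in\I$,
\begin{equation}\label{q}
q_1(x):=\lim_{\eps\downarrow0}\frac{v_{T'+\eps}(x)-v_{T'}(x)}{\eps}
=\EE_x[e^{-r\zeta}h^+(X_\zeta)].
\end{equation}
\end{prop}

\begin{proof}
For a lower bound, prolong $\zeta$ by $\eps$ on the event
$\{\zeta=T',\,X_{T'}<x^*\}$. For an upper bound, truncate $\zeta_{T'+\eps}$ at $T'$.
Then \eqref{w} gives
\begin{align*}
v_{T'+\eps}(x)-v_{T'}(x)&\ge
\EE_x\Big[1_{\{\zeta=T',\,X_{T'}<x^*\}}\int_{T'}^{T'+\eps}e^{-ru}h(X_u)\,du\Big],\\
v_{T'+\eps}(x)-v_{T'}(x)&\le
\EE_x\Big[1_{\{\zeta_{T'+\eps}\ge T'\}}\int_{T'}^{T'+\eps}e^{-ru}h^+(X_u)\,du\Big].
\end{align*}
The events $\{\zeta_{T'+\eps}\ge T'\}$ decrease to $\{\zeta=T'\}$. After division
by $\eps$, both bounds therefore tend to
$\EE_x[e^{-rT'}h^+(X_{T'})1_{\{\zeta=T'\}}]$. Finally, $h^+(X_\zeta)=0$ on
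$\{\zeta<T'\}$.
\end{proof}

\subsection{The entry payoff}

Opening a long position at the price $x$ yields
\[
g_1(x)=V^{1,L}(x)-x-c=w_{T'}(x)-2c .
\]
Let $\lambda=1-e^{-kT'}$. From \eqref{w} and (X1), and from the choice $\tau=T'$,
we get
\begin{equation}\label{slope}
0\le g_1(x)-g_1(y)\le\lambda(y-x)\quad(x\le y),\qquad g_1(x)\ge-\lambda x-C .
\end{equation}

\begin{prop}\label{drift}
We have $|S_\eps g_1-g_1|\le C\eps(1+|x|)$. The limit $\A g_1$ exists except at
one point at most, and $g_1$ has drift $\A g_1$. On $\{w_{T'}>0\}$ it equals
\begin{equation}\label{H1}
H_1(x):=q_1(x)+k(x-x_*).
\end{equation}
\end{prop}

\begin{proof}
The function $x+c$ has drift and generator $k(x_*-x)$, so it remains to study
\[
S_\eps v_{T'}-v_{T'}=(v_{T'+\eps}-v_{T'})-(v_{T'+\eps}-S_\eps v_{T'}).
\]
Both brackets lie between $0$ and $C\eps(1+|x|)$, by the preceding proof and
Lemma \ref{delay}. The first is $\eps q_1(x)+o(\eps)$. If $w_{T'}(x)>0$, the second
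is $o(\eps)$, because $\zeta_{T'+\eps}<\eps$ forces $X$ to reach $\{w_{T'}=0\}$
before time $\eps$. In the interior of the interval $\{w_{T'}=0\}$ relative to
$\I$, \eqref{local} gives $\A g_1=2rc$. Now apply Lemma \ref{sum}.
\end{proof}

\begin{prop}\label{sign}
If $x<y$ in $\I$ and $H_1(y)<0$, then $H_1(x)<0$.
\end{prop}

\begin{proof}
By \eqref{q} and the martingale in (X1), $H_1(x)=k\,\EE_x\Phi(\zeta,X_\zeta)$, where
\[
\Phi(u,z)=e^{-ru}(x^*-z)^++e^{\mu u}(z-\theta)+\theta-x_* .
\]
Fix a window $s>T'$ and a point $(u,z)$ of its exit region. We claim that
\begin{equation}\label{order}
\Phi(u,z)<0,\quad u\le u'\le s,\quad z'\le z
\quad\Longrightarrow\quad\Phi(u',z')\le\Phi(u,z).
\end{equation}
Indeed, $\Phi$ increases in its second argument, which settles the case $u=s$.
If $u<s$, then $z\ge x^*$, so $\Phi(\cdot,z)$ is monotone and
$\Phi(0,z)=z-x_*\ge0$. Being negative at $u$, it is decreasing, and the claim
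follows.

Run independent copies $X$ and $Y$ of the diffusion from $x$ and $y$. Let $\xi$
and $\eta$ be the values of $\Phi$ at the points where they first enter the exit
region. Let $N$ be the event that the paths meet no later than the earlier of
the two exit times. Exchanging the paths after their first meeting preserves
their joint law, by the strong Markov property. It also preserves $N$, and on
$N$ it exchanges $\xi$ and $\eta$.

Off $N$ we have $X<Y$ up to the earlier exit time. By the first property of the
exit region, $Y$ then exits no later than $X$, say at $(u,z)$, and $X$ exits at a
level $z'\le z$. So \eqref{order} gives $\eta^-\le\xi^-$ and $\xi^+\eta^-=0$ off $N$.
Adding the contributions of $N$ and its complement, and using independence, we
obtain
\[
\EE\eta^-\le\EE\xi^-,\qquad \EE\xi^+\,\EE\eta^-\le\EE\xi^-\,\EE\eta^+ .
\]
By dominated convergence these inequalities persist in the limit
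$s\downarrow T'$, in which $k\,\EE\xi=H_1(x)$ and $k\,\EE\eta=H_1(y)$. If
$\EE\eta^+<\EE\eta^-$, the first gives $\EE\xi^->0$, and then the second gives
$\EE\xi^+<\EE\xi^-$.
\end{proof}

\section{Short-long strategy}

The cost of closing a short position and the payoff from opening one are
\[
V^{2,L}(x)=\inf_{\tau\le T'}\EE_x[e^{-r\tau}(X_\tau+c)],\qquad
g_2(x)=x-c-V^{2,L}(x).
\]
A short position in $X$ is a long position in $-X$, which satisfies our
assumptions with $-\theta$ in place of $\theta$. Hence Section 3 applies with the
order of prices reversed. The function $g_2$ is increasing and
$\lambda$-Lipschitz, $g_2(x)\ge\lambda x-C$, and Proposition \ref{drift} holds for
$g_2$. On $\{g_2>-2c\}$ its drift is
\begin{equation}\label{H2}
H_2(x):=q_2(x)+k(x^*-x),
\end{equation}
where $q_2\ge0$ is the right derivative of $-V^{2,L}$ with respect to $T'$. If
$x>y$ and $H_2(y)<0$, then $H_2(x)<0$.

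\section{Chooser strategy}

The trader now takes the better of the two trades, or neither. For every
$t\le T$, negative times included, let
\begin{equation}\label{entry}
G=\max\{g_1,g_2,0\},\qquad V(t,x)=\sup_{\tau\le T-t}\EE_x[e^{-r\tau}G(X_\tau)].
\end{equation}
These are $G^{0,E}$ and $V^{0,E}$ in \citet{KL}. Both are $\lambda$-Lipschitz in
$x$, and $V$ is continuous and decreasing in $t$. As in that paper, we assume
that there are points
\begin{equation}\label{roots}
m,\gamma_1,\gamma_2\in\I\quad\text{with}\quad
g_1(m)=g_2(m),\quad g_1(\gamma_1)=0,\quad g_2(\gamma_2)=0 .
\end{equation}
Put $\alpha=m\wedge\gamma_1$ and $\wt\alpha=m\vee\gamma_2$. By monotonicity,
$G=g_1\ge0$ for $x\le\alpha$, $G=0$ on $(\alpha,\wt\alpha)$, and $G=g_2\ge0$ for
$x\ge\wt\alpha$. So by \eqref{local}, away from $\alpha$ and $\wt\alpha$ the
generator $\A G$ equals
\begin{equation}\label{H}
H=H_1\,1_{\{x<\alpha\}}+H_2\,1_{\{x>\wt\alpha\}} .
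\end{equation}
Define
\begin{equation}\label{ell}
\ell=\sup\{x\in\I:x<\alpha,\ H(x)<0\},\qquad
\wt\ell=\inf\{x\in\I:x>\wt\alpha,\ H(x)<0\},
\end{equation}
with $\ell=a$, respectively $\wt\ell=\wt a$, if the set is empty. Then
$\ell\le m\le\wt\ell$, and we have three facts about the payoff.
\begin{itemize}
\item[(G1)] $H<0$ on $\I\setminus[\ell,\wt\ell]$, and $H\ge0$ on $(\ell,\wt\ell)$.
\item[(G2)] $G$ has drift at least $H$.
\item[(G3)] $\EE_x[e^{-r\rho}G(X_\rho)]=G(x)+\EE_x\int_0^\rho e^{-ru}H(X_u)\,du$ if
$\rho$ is a bounded stopping time and $X_u\notin[\alpha,\wt\alpha]$ for $u<\rho$.
\end{itemize}
Here (G1) follows from Proposition \ref{sign} and (G3) from
Proposition \ref{drift}, together with their mirror images. For (G2), choose
$g\in\{g_1,g_2,0\}$ with $g(x)=G(x)$. Then
$S_\eps G(x)-G(x)\ge S_\eps g(x)-g(x)\ge-C\eps(1+|x|)$, so Lemma \ref{sum} applies.

For continuous curves $\beta\le\wt\beta$ on $[0,T]$ and $x\in\I$, set
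\begin{align}
\cK(t,u,x,z,\wt z)&=-e^{-r(u-t)}\,
\EE_x\big[H(X_{u-t})1_{\{X_{u-t}\le z\text{ or }X_{u-t}\ge\wt z\}}\big],\notag\\
U^{\beta,\wt\beta}(t,x)&=e^{-r(T-t)}\EE_x[G(X_{T-t})]
+\int_t^T\cK\big(t,u,x,\beta(u),\wt\beta(u)\big)\,du .\label{U}
\end{align}

If $\I\ne\R$, we must allow for times at which no price in $\I$ is low enough,
or high enough, to enter. The boundary is then placed outside $\I$. For
$x\notin\I$ with nearest endpoint $\bar x$, let
\begin{equation}\label{ext}
G(x)=G(\bar x)+|x-\bar x|,\quad V(t,x)=V(t,\bar x),\quad
U^{\beta,\wt\beta}(t,x)=U^{\beta,\wt\beta}(t,\bar x).
\end{equation}
If $\bar x\notin\I$, a value at $\bar x$ means the upper limit from within $\I$.
The equation $G=U^{\beta,\wt\beta}$ at such an $x$ says that
$U^{\beta,\wt\beta}\ge G$ at the endpoint, with slack $|x-\bar x|$. This is the
normal map device of \citet{Rob}. It has no effect on curves that stay in $\I$.

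\begin{theorem}\label{main}
Assume the setting of Section 2 and \eqref{roots}, and use \eqref{ext} outside
$\I$. There are continuous functions $b,\wt b:[0,T]\to\R$, with $b$ increasing,
$\wt b$ decreasing, $b(T)=\ell$ and $\wt b(T)=\wt\ell$, such that the following
hold.
\begin{itemize}
\item[(i)] For every $(t,x)\in[0,T]\times\I$, an optimal entry time in
\eqref{entry} is
\[
\tau_b=\inf\{u\ge0:X_u\le b(t+u)\text{ or }X_u\ge\wt b(t+u)\}\wedge(T-t).
\]
\item[(ii)] The value function is $V=U^{b,\wt b}$.
\item[(iii)] The pair $(b,\wt b)$ is the unique solution of
\begin{equation}\label{system}
G(\beta(t))=U^{\beta,\wt\beta}(t,\beta(t)),\quad
G(\wt\beta(t))=U^{\beta,\wt\beta}(t,\wt\beta(t)),\quad t\in[0,T],
\end{equation}
among continuous pairs with $\beta\le\beta(T)=\ell$ and
$\wt\beta\ge\wt\beta(T)=\wt\ell$. In particular, it is the only continuous
solution with these terminal values, $\beta$ increasing and $\wt\beta$ decreasing.
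\end{itemize}
\end{theorem}

We first compare this with Theorem 5.1 of \citet{KL}. For curves in $\I$, the
left sides of \eqref{system} are $V^{1,L}(\beta(t))-\beta(t)-c$ and
$\wt\beta(t)-c-V^{2,L}(\wt\beta(t))$. So \eqref{system} and (ii) are their
equations and their representation, with $H$ the generator of $G$, as they
define it. However, they evaluate this generator as
$k(x-x_*)(1_{\{x<\alpha\}}-1_{\{x>\wt\alpha\}})$. That expression omits $q_1$ and
$q_2$, and has $x_*$ for $x^*$ on the upper branch. Their terminal values are
$\alpha\wedge x^*$ and $\wt\alpha\vee x^*$ in place of $\ell$ and $\wt\ell$.

\begin{remark}[The printed terminal values fail]\label{counter}
Take the OU model with $\theta=0$ and $r>0$. Then $x_*<0<x^*$ and
$g_2(x)=g_1(-x)$, so $m=0$. For $\rho=\rho_1\wedge T'$, (X1) gives
\[
\EE_0[e^{-r\rho}X_\rho]=\EE_0\big[(e^{-k\rho}-e^{-kT'})e^{\mu\rho}X_\rho\big]>0 .
\]
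Choose $2c$ smaller than this number, so that $g_1(0)>0$. By \eqref{w},
$g_1(x)\to-2c$ as $x\to\infty$. Hence \eqref{roots} holds and $\alpha=0$. The
printed lower terminal value is thus $0$, or $x_*$ if one regards $x^*$ as a
misprint for $x_*$.

For $x\le x_*$, \eqref{q} and comparison of paths give
\[
q_1(x)\ge e^{-rT'}\EE_{x_*}\big[h(X_{T'})1_{\{\rho_{x^*}>T'\}}\big]>0 .
\]
So $H>0$ on an interval $(x_*-2\delta,0)$ with $\delta>0$. By (G3), $V(t,\cdot)>G$
there for every $t<T$. A continuous lower boundary ending at $0$ or at $x_*$
prescribes immediate entry at the price $x_*-\delta$ shortly before $T$, and so it
is not optimal.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
We argue for the lower boundary. Each statement about the upper one follows by
reflection.

\medskip\noindent\emph{Step 1: the boundaries and optimality.}
For $t\le T$ define
\[
b(t)=\sup\{x\le\ell:V(t,x)\le G(x)\},\qquad
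\wt b(t)=\inf\{x\ge\wt\ell:V(t,x)\le G(x)\},
\]
where $x$ ranges over $\R$ and infinite values are allowed for now.

Suppose that $x<y\le\ell$ lie in $\I$ and $V(t,y)=G(y)$. Following \citet{KL},
note that $V=G$ at the level $y$ at all later times, so the first contact time
$\tau$ from $(t,x)$ is at most $\rho_y$. By (G3) and (G1),
\[
V(t,x)-G(x)=\EE_x\int_0^\tau e^{-ru}H(X_u)\,du\le0 .
\]
Moreover, $G-V(t,\cdot)$ is continuous on $\R$ and strictly decreasing on
$(-\infty,a]$. The set defining $b(t)$ is therefore $(-\infty,b(t)]$, and
\begin{equation}\label{inside}
x<b(t)\ \text{ and }\ V(t,x)\ge G(x)\quad\Longrightarrow\quad x\ge a .
\end{equation}
Since $V$ is continuous and decreasing in $t$, the function $b$ is increasing and
right-continuous. Also $b(T)=\ell$.

From any starting point, let $\tau$ be the first contact time. Let $\tau'$ be the
first time $u\ge\tau$ with $X_u\notin(\ell,\wt\ell)$, capped at $T-t$. By (G1) and
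(G2), $\tau'$ is also optimal. So $V=G$ at time $\tau'$ by \eqref{opt}, which gives
$\tau_b\le\tau'$. The reverse inequality holds by the definition of $b$ and $\wt b$.
This proves (i).

\medskip\noindent\emph{Step 2: the boundaries are finite.}
For finite $a$ this is clear from \eqref{ext}. Suppose that $a=-\infty$ and
$b(t)=-\infty$. Start at time $t-1$ from $x<m$. Then
$\rho=\rho_m\wedge1\le\tau_b$, and $m-X_\rho$ vanishes unless $\rho=1$. By
\eqref{opt}, the Lipschitz bound on $V\ge0$, and (X1),
\begin{align*}
V(t-1,x)&\le V(t-1,m)+\lambda\,\EE_x[m-X_\rho]\\
&=V(t-1,m)+\lambda e^{-\mu}\,\EE_x[e^{\mu\rho}(m-X_\rho)]
\le C-\lambda e^{-\mu}x .
\end{align*}
As $x\to-\infty$, this contradicts $V\ge g_1\ge-\lambda x-C$. So $b$ is finite, and
in particular so is $\ell$. Since $V(t,\ell)\ge G(\ell)$, the definition of $b$
now gives
\begin{equation}\label{contact}
V(t,b(t))=G(b(t)).
\end{equation}

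\medskip\noindent\emph{Step 3: continuity and the representation.}
Let $x\in\I$ and $x<b(t)$. For all $t'\ge t$, the functions $V(t',\cdot)$ agree
with $G$ on one fixed neighbourhood of $x$ in $\I$. By \eqref{local},
\begin{equation}\label{expand}
S_\eps V(t',\cdot)(x)=G(x)+\eps H(x)+o(\eps),\quad\text{uniformly in }t'\in[t,T].
\end{equation}

Suppose that $b(t-)<b(t)$ for some $t\le T$. Taking left limits in
\eqref{contact} and using \eqref{inside}, we see that $b(t-)\ge a$. Fix
$x\in(b(t-),b(t))$. Before time $t$, this interval lies strictly between the two
boundaries. So for the starting point $(t-\eps,x)$ we have
$\PP_x(\tau_b<\eps)\to0$. Lemma \ref{delay} and \eqref{expand} give
\[
G(x)\le V(t-\eps,x)=S_\eps V(t,\cdot)(x)+o(\eps)=G(x)+\eps H(x)+o(\eps).
\]
This is impossible because $H(x)<0$. Thus the boundaries are continuous,
including at $T$.

Lemma \ref{delay} also gives $|\Delta_\eps V|\le C(1+|x|)$. If
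$b(t)<x<\wt b(t)$ and $t<T$, then $\tau_b>0$, so the same lemma gives
$\Delta_\eps V(t,x)\to0$. If $x<b(t)$ or $x>\wt b(t)$, then
$\Delta_\eps V(t,x)\to H(x)$ by \eqref{expand}. By Lemma \ref{sum}, $V$ has drift
$H(x)1_{\{x\le b(t)\text{ or }x\ge\wt b(t)\}}$. Since $V(T,\cdot)=G$ on $\I$, taking
expectations proves (ii). By \eqref{contact}, $(b,\wt b)$ solves \eqref{system}.

\medskip\noindent\emph{Step 4: uniqueness.}
Let $(\beta,\wt\beta)$ be a solution in the stated class. Write
$U=U^{\beta,\wt\beta}$, and let $J_u$ be the indicator of the event that
$X_u\le\beta(t+u)$ or $X_u\ge\wt\beta(t+u)$. By \eqref{U} and the strong Markov
property, every stopping time $\rho\le T-t$ satisfies
\begin{equation}\label{markov}
U(t,x)=\EE_x\Big[e^{-r\rho}U(t+\rho,X_\rho)-\int_0^\rho e^{-ru}H(X_u)J_u\,du\Big].
\end{equation}
By (ii), the same identity holds for $V$ with the curves $b,\wt b$.

Take for $\rho$ the first time $X$ meets $\beta$ or $\wt\beta$, capped at $T-t$.
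Then $U(t+\rho,X_\rho)=G(X_\rho)$. If $x$ lies strictly between the curves,
\eqref{markov} reads $U(t,x)=\EE_x[e^{-r\rho}G(X_\rho)]$. Otherwise it gives
$U(t,x)=G(x)$, by (G3). In both cases $U\le V$, and this extends outside $\I$ by
\eqref{ext}.

Suppose that $\beta(t_0)<b(t_0)$ for some $t_0$. At $(t_0,\beta(t_0))$ we have
$G=U\le V$, so $\beta(t_0)\ge a$ by \eqref{inside}. Choose $x<y$ in
$(\beta(t_0),b(t_0))$ such that $\sigma$ has no zero on $[x,y]$. Since
$\beta(T)=\ell>x$, there is $t\in(t_0,T)$ with $\beta(t)=x$. Then $y<b(t)$ and
$U(t,x)=G(x)=V(t,x)$. Choose $\delta\in(0,T-t)$ with $\beta<y$ on $[t,t+\delta]$.
Subtracting \eqref{markov} from its counterpart for $V$, with
$\rho=\rho_y\wedge\delta$, and using $U\le V$, we get
\[
0\ge\EE_x\int_0^{\rho_y\wedge\delta}e^{-ru}\big(-H(X_u)\big)
1_{\{X_u>\beta(t+u)\}}\,du .
\]
The integrand is nonnegative by (G1). On $\{\rho_y<\delta\}$ it is strictly
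positive on a time interval ending at $\rho_y$. This contradicts (X3).

Hence $\beta\ge b$, and likewise $\wt\beta\le\wt b$. Since $H<0$ outside
$[\ell,\wt\ell]$, formula \eqref{U} now gives $U\ge U^{b,\wt b}=V$. So $U=V$, and
\eqref{system} yields $V(t,\beta(t))=G(\beta(t))$. By the definition of $b$, this
forces $\beta\le b$. Therefore $\beta=b$, and likewise $\wt\beta=\wt b$.
\end{proof}

\begin{remark}
The same proof covers the trader who is committed to one side. For the
long-short strategy, assume $\gamma_1\in\I$ and take $G=g_1^+$ and
$m=\alpha=\gamma_1$. Set $\wt\alpha$, $\wt\ell$ and the upper curves equal to
$+\infty$, and drop the second equation in \eqref{system}. This gives
Theorem 3.5 of \citet{KL}, corrected in the same way: the generator is
$H_11_{\{x<\gamma_1\}}$, the terminal value is $\ell$, and \eqref{ext} applies
outside $\I$. When $\gamma_2\in\I$, reflection gives the corresponding form of
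their Theorem 4.3.
\end{remark}

\end{document}
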